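# Noisy Mean-Field Learning with Bounded Hidden Weights Tends to the Ridgelet Transform without Amplitude Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinitely wide two-layer tanh networks trained by noisy gradient flow on the square loss. Both layers are trained, the temperature is constant, and the output weights carry no weight decay, so no Gibbs measure exists. Assume bounded inputs, sub-Gaussian initial output weights, and hidden weights kept in a ball of arbitrary radius. Then the population risk tends to zero for every nonzero square-integrable target, at every temperature. If the target is smooth, the risk at time $t$ is asymptotically equal, constant included, to that of kernel ridge regression with ridge $1/(2t)$. If the target has a square-integrable representer, the coefficient measure converges in total variation to the minimum-norm ridgelet transform, up to an additive constant that does not affect the output. The last statement also holds without the ball, under Gaussian confinement and above a threshold temperature.

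## Chapter 1. Introduction

Sonoda [S] proves that a shallow network learns the canonical (minimum-norm) ridgelet transform of its target through a chain of limits. The amplitudes, that is, the output weights, carry a penalty $\frac\lambda2a^2$. Noisy training at temperature $\beta$ is first run to equilibrium, at a guaranteed rate that is exponentially small in $1/(\lambda\beta)$. Only then are $\lambda$ and $\lambda/\beta$ sent to zero. For $\lambda=0$, with frozen features and no noise, the null-space component of the initialization persists [S, Theorem 268]. This leaves open whether learning selects the transform, or only the penalty does.

We remove the penalty, keep every hyperparameter fixed, and let $t\to\infty$ at infinite width. Take tanh features, bounded inputs, hidden weights in a ball, sub-Gaussian initial amplitudes and a nonzero target. At every temperature the following hold.

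1. The risk tends to zero, and the hidden weights return to their reference law (Theorem 13).
2. For smooth targets, the risk at time $t$ is asymptotic to that of kernel ridge regression with ridge $1/(2t)$ (Theorems 16 and 17).
3. If the canonical ridgelet transform exists, the coefficient measure converges to it in total variation, up to a constant (Theorem 19). All other null-space components are erased.

Theorem 20 proves statement 3 without the ball, under the Gaussian confinement of [S], at sufficiently high temperature. The low-temperature case without the ball is not settled here. The width tends to infinity before the time does, and constants are not tracked.

The mechanism is that the amplitudes diffuse, so their variance is about $2\beta t$. This is the equilibrium variance $\beta/\lambda$ for $\lambda=1/(2t)$. The difficulty is that the barriers felt by the hidden weights may grow like $\sqrt t$, while annealing arguments tolerate only logarithmic growth. The key step, Theorem 12, uses the neurons whose amplitude is close to zero. They feel almost no barrier, so a tall peak of the potential would attract them and dissipate more energy than is available.

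**Earlier work.** Ridgelet limits of penalized minimizers appear in [SII, S]. With confinement, mean-field Langevin dynamics converges to a regularized minimizer [MMN, NWS, C]. Annealing reaches the unregularized optimum at rate $\log\log t/\log t$ [C]. On a compact hidden domain, [WMC] shows that the hypotheses of this theory fail for trained amplitudes with a small penalty. It uses a bilevel scheme instead, with time bounds exponential in $1/\lambda$.

Other quantitative results need a large output scale [CCGZ], are local [CCCF], or leave a loss floor at constant noise [TGHSS]. A diffusive phase ending in a kernel predictor is described in [ALS], with weight decay and in the kernel scaling. For linear models, gradient flow is comparable to ridge regression up to constant factors [AKT]. We know no published exact learning curve for population training of a nonlinear mean-field network from a general initialization.

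We borrow self-similar entropies [CT], the splitting of entropy into marginal and conditional parts [GOVW], and the expression of a duality gap as a relative entropy [NWS].

## Chapter 2. Setting

This chapter fixes the features, the regularized ridgelet transform, the flow and its self-similar variables.

### 2.1 Features and ridgelet transform

**Definition 1.** Fix $\beta>0$ and a probability measure $P_X$, which may be a population or a sample. We assume the following.

- **(A1)** $Z=\{|z|\le R_Z\}\subset\mathbb R^d$, $V(z)=\frac{\lambda_z}2|z|^2$ with $\lambda_z\ge0$, and $\nu_0\in\mathcal P(Z)$ is proportional to $e^{-V/\beta}dz$.
- **(A2)** The feature map satisfies $|\varphi_z(x)|\le1$ and $\int\varphi_z(x)\,\nu_0(dz)=0$. As a function of $z$ it extends to a bounded holomorphic function near $Z$. The neighbourhood and the bound do not depend on $x$.
- **(A3)** The initial law $\rho_0\in\mathcal P(\mathbb R\times Z)$ satisfies $\int(e^{ca^2}+|z|^2)\,d\rho_0<\infty$ for some $c>0$.

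The feature $\varphi_{(w,b)}(x)=\tanh(w^\top x-b)$, with $x\in\mathbb R^m$ and $|x|\le R_X$, satisfies (A2). It is odd in $z=(w,b)$, and $\tanh$ is bounded on the strip $|\mathrm{Im}|\le\pi/4$.

We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\mathcal M}$ for the norms of $L^2(P_X)$, $L^2(\nu_0)$, $C_b(Z)$ and signed measures.

**Definition 2.** Let $Su=\int u(z)\varphi_z\,\nu_0(dz)$, $S^*h(z)=\langle\varphi_z,h\rangle$ and $K=SS^*$. For a target $f$ and $\lambda>0$ put
$$R_\lambda f=S^*(K+\lambda)^{-1}f,\quad f_\lambda=SR_\lambda f,\quad Q_\lambda=\langle f,(K+\lambda)^{-1}f\rangle,\quad\varepsilon(\lambda)=\lambda Q_\lambda .$$
Here $R_\lambda f$ is the *regularized ridgelet transform* and $f_\lambda$ is the kernel ridge predictor. We use two conditions.

- **(R)** $f\in\operatorname{ran}S$. The representer of least norm is the *canonical ridgelet transform* $u^\dagger$.
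- **(P)** $\varepsilon(\lambda)=O(|\log\lambda|^{-k})$ as $\lambda\to0$, for every $k$.

Throughout, $0\ne f\in\overline{\operatorname{ran}S}$, since training sees only the projection of $f$ on this space. For tanh the space is all of $L^2(P_X)$. Indeed, $S^*h=0$ on $Z$ forces $S^*h=0$ on $\mathbb R^d$ by analyticity, and tanh networks are dense.

**Theorem 3.** We have $S^*(f_\lambda-f)=-\lambda R_\lambda f$, $\varepsilon(\lambda)\to0$ as $\lambda\to0$, and
$$\frac{\lambda\|f\|^2}{1+\lambda}\le\varepsilon(\lambda)=\langle f,f-f_\lambda\rangle=\|f-f_\lambda\|^2+\lambda\|R_\lambda f\|_2^2.\tag1$$
If $|\lambda'/\lambda-1|\le\kappa\le\frac12$, then $\varepsilon(\lambda')\le2\varepsilon(\lambda)$ and
$$\|f_{\lambda'}-f_\lambda\|\le\kappa\|f-f_\lambda\|,\qquad\|R_{\lambda'}f-R_\lambda f\|_2\le2\kappa\sqrt{Q_\lambda}.\tag2$$
Under (R), $Q_\lambda\le\|u^\dagger\|_2^2$, $R_\lambda f\to u^\dagger$ and $\|f-f_\lambda\|^2=o(\lambda)$.

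*Proof.* Write $f-f_\lambda=\lambda(K+\lambda)^{-1}f$. Apply the spectral theorem to $K$ and $S^*S$, whose spectra lie in $[0,1]$. The limits follow by dominated convergence. □

### 2.2 The flow without amplitude regularization

**Definition 4.** Let $\rho_t$ be the law of $(a_t,z_t)$, where
$$da_t=-s_t(z_t)\,dt+\sqrt{2\beta}\,dB_t,\qquad dz_t=-\big(a_t\nabla s_t+\nabla V\big)(z_t)\,dt+\sqrt{2\beta}\,dB'_t,\tag3$$
with normal reflection at $\partial Z$. Here $B,B'$ are independent Brownian motions, and
$$F_t=\int a\varphi_z\,d\rho_t,\qquad r_t=F_t-f,\qquad s_t=S^*r_t.$$
The *risk* is $L(\rho_t)=\frac12\|r_t\|^2$. The *hidden marginal* is $\nu_t$, the *coefficient measure* is $\Pi\rho_t(dz)=\int a\,\rho_t(da\,dz)$, and $\bar a_t=\int a\,d\rho_t$.

Theorem 21 gives well-posedness and justifies the differentiations below.

**Definition 5.** Put
$$\sigma=\sqrt{2\beta t},\quad\tau=\log\sigma,\quad\lambda=\frac\beta{\sigma^2}=\frac1{2t},\quad\varepsilon=\varepsilon(\lambda),\quad\alpha=\frac a\sigma,\quad v=-\frac\sigma\beta S^*r.$$
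Primes denote derivatives in $\tau$. Let $\gamma=\mathcal N(0,1)$, and let $\mu=p\,(\gamma\otimes\nu_0)$ be the law of $(\alpha,z)$. Define
$$J_1=\partial_\alpha\log p-v,\qquad J_2=\nabla_z\log p-\alpha\nabla v,\qquad I_j=\int|J_j|^2d\mu.$$

In these variables $d\alpha=(v-\alpha)\,d\tau+\sqrt2\,dB_\tau$, and for a test function $\phi$,
$$\Big(\int\phi\,d\mu\Big)'=-\int\big(\partial_\alpha\phi\,J_1+\sigma^2\nabla_z\phi\cdot J_2\big)\,d\mu.\tag4$$
Constants $c,C>0$ may depend on all the data, but not on time. Unless stated otherwise, inequalities hold for almost every sufficiently large $\tau$. By (1), $\sigma^{-2}\le C\varepsilon$.

## Chapter 3. Basic lemmas of the flow

We derive a Lyapunov function, a modulated energy that ignores the slow amplitude marginal, and two consequences of analyticity.

### 3.1 Energy identity

**Theorem 6.** The energy $E=L/\beta+\mathrm{KL}(\mu\|\gamma\otimes\nu_0)$ satisfies $E'=-D$, where
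$$D=\int(J_1^2+J_1v+v^2)\,d\mu+\sigma^2I_2\ \ge\ \tfrac12I_1+\tfrac12\int v^2d\mu+\sigma^2I_2.\tag5$$
Also $D\ge\frac34I_1+\sigma^2I_2$.

*Proof.* We have $F=\sigma\int\alpha\varphi_z\,d\mu$ and $\sigma'=\sigma$. So (4) gives
$$L'/\beta=-\int\alpha v\,d\mu+\int(vJ_1+\sigma^2\alpha\nabla v\cdot J_2)\,d\mu .$$
The derivative of the entropy is the right side of (4) with $\phi=\log p$. Hence $E'=-I_1-\sigma^2I_2-\int\alpha v\,d\mu$. Gaussian integration by parts gives $\int\alpha v\,d\mu=\int v(J_1+v)\,d\mu$. □

In particular $E\le C$, $\|r\|\le C$, $\|v\|_\infty\le C\sigma$ and $\int_\tau^\infty D\le E(\tau)$.

### 3.2 Modulated energy

**Definition 7.** Disintegrate $\mu=\pi(d\alpha)\,\mu_\alpha(dz)$ with $\pi=p_1\gamma$. Put $H=\mathrm{KL}(\pi\|\gamma)$ and
$$\bar v(\alpha)=\int v\,d\mu_\alpha,\qquad\bar J(\alpha)=\int J_1\,d\mu_\alpha,\qquad i(\alpha)=\int|J_2|^2d\mu_\alpha .$$
For a trial residual $h\in L^2(P_X)$ put
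$$v_h=-\frac\sigma\beta S^*h,\qquad\Lambda_h(\alpha)=\log\int e^{\alpha v_h}d\nu_0,\qquad\nu^h_\alpha=e^{\alpha v_h-\Lambda_h(\alpha)}\nu_0,$$
$$\mathcal G(h)=\frac{\|r-h\|^2}{2\beta}+\int\mathrm{KL}(\mu_\alpha\|\nu^h_\alpha)\,d\pi,\qquad\Psi(h)=\frac{\|h\|^2}{2\beta}+\frac{\langle h,f\rangle}\beta+\int\Lambda_h\,d\pi .$$
Finally let $G=\mathcal G(0)$ and $\Delta=\mathcal G(r)$, so that $E=G+H$.

By (A2), $v_h$ has $\nu_0$-mean zero, so $\Lambda_h\ge0$. Since $H\le C$, the Donsker–Varadhan inequality bounds the second moment of $\pi$. It also places half of the mass of $\pi$ in a set $\{c\le|\alpha|\le1/c\}$. Thus
$$c\le\int\alpha^2e^{-2|\alpha|}d\pi\le\int\alpha^2d\pi\le C.\tag6$$

**Theorem 8.**

(a) $\mathcal G(h)=G+\Psi(h)$.

(b) $2H\le\int(\partial_\alpha\log p_1)^2d\pi=\int(\bar J+\bar v)^2d\pi\le4D$.

(c) For fixed $h$,
$$\mathcal G(h)'\le-\sigma^2I_2+C(1+\sqrt D)\,\|\bar v-\partial_\alpha\Lambda_h\|_{L^2(\pi)}.$$

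*Proof.* For (a), expand $\mathcal G(h)$ and use $\int\alpha v_h\,d\mu=-\langle h,r+f\rangle/\beta$. Part (b) follows from Gross's inequality, Jensen's inequality and (5).

For (c), note that $\Lambda_h$ is a time-independent function of $a=\sigma\alpha$. Therefore
$$\Psi(h)'=\int\partial_\alpha\Lambda_h\,(\alpha-\bar J)\,d\pi,\qquad H'=-\int(\bar J+\bar v)\bar J\,d\pi.$$
Differentiate $\mathcal G(h)=E-H+\Psi(h)$, using $E'=-I_1-\sigma^2I_2-\int\alpha\bar v\,d\pi$ and $I_1\ge\int\bar J^2d\pi$. This gives
$$\mathcal G(h)'\le-\sigma^2I_2+\int(\bar v-\partial_\alpha\Lambda_h)(\bar J-\alpha)\,d\pi.$$
Conclude by Cauchy–Schwarz, (5) and (6). □

**Theorem 9.** For $\lambda_*>0$ let $u=R_{\lambda_*}f$, $h=f_{\lambda_*}-f$ and
$$\zeta(z)=\int\alpha\big(e^{\alpha v_h(z)-\Lambda_h(\alpha)}-1\big)\,\pi(d\alpha)-\frac{u(z)}\sigma .$$

(a) $\|\Pi\rho_t-(\bar a_t+u)\nu_0\|_{\mathcal M}\le C\sigma\big(\sqrt{\mathcal G(h)}+\|\zeta\|_2\big)$.

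(b) If $\|v\|_\infty,\|v_h\|_\infty\le1$, then $\mathcal G(h)+c\|v-v_h\|_2^2\le\Delta+C\|\zeta\|_2^2$.

(c) If $\int\Lambda_r\,d\pi\ge c_1\|v\|_2^2$ with $0<c_1\le\frac12$, then $G\le\Delta+\varepsilon/(4c_1\beta)$. The hypothesis holds with a fixed $c_1$ whenever $\|v\|_\infty\le1$.

*Proof.* (a) We have $\Pi\rho_t=\sigma\int\alpha\mu_\alpha\,d\pi$ and $\sigma\int\alpha\nu^h_\alpha\,d\pi=(\bar a_t+u+\sigma\zeta)\nu_0$. Apply Pinsker's inequality, Cauchy–Schwarz and (6).

(b) Restrict $\Psi$ to the segment from $h$ to $r$. Since $h+f=Su$ and $v-v_h$ has mean zero, the derivative at $h$ is $\int\zeta\,(v-v_h)\,d\nu_0$.

The second derivative of the term $\int\Lambda\,d\pi$ is $\int\alpha^2\operatorname{Var}(v-v_h)\,d\pi$. The variance is taken under a tilt of $\nu_0$ with density at least $e^{-2|\alpha|}$. By (6), this second derivative is at least $c\|v-v_h\|_2^2$. Now use $\mathcal G(h)=\Delta+\Psi(h)-\Psi(r)$ and Young's inequality.

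(c) We have $G=\Delta-\Psi(r)$ and $\beta\|v\|_2^2=\langle r,Kr\rangle/\lambda$. Hence
$$-\beta\Psi(r)\le-\langle r,f\rangle-c_1\langle r,(1+K/\lambda)r\rangle\le\frac{\varepsilon}{4c_1}.$$
The last claim is the second-derivative bound of (b), on the segment from $0$ to $r$. □

### 3.3 Consequences of analyticity

**Theorem 10.** Let $g$ be real on $Z$, and holomorphic with $|g|\le C\sigma$ on a fixed neighbourhood of $Z$. Then
$$\|\nabla g\|_\infty\le C\tau^2(\|g\|_\infty+\sigma^{-10}).$$
If $\|g\|_\infty\ge\sigma^{-10}$, there is a ball in $Z$ of radius $c\tau^{-2}$ on which $g$ has constant sign and $|g|\ge\frac12\|g\|_\infty$. In all cases,
$$\|g\|_\infty\le\tau^C\|g\|_2+\sigma^{-10}.\tag7$$

*Proof.* Let $z\in Z$, and let $e$ be a unit vector with $e\cdot z\le-|z|/2$. The segment from $z$ to $z+R_Ze$ lies in $Z$. By Bernstein's approximation theorem, $g$ is within $C\sigma e^{-cn}$ of a polynomial of degree $n$ in the $C^1$ norm of this segment. By Markov's inequality, the derivative of the polynomial is at most $2n^2/R_Z$ times its supremum.

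Taking $n=\lceil C\tau\rceil$ bounds $e\cdot\nabla g(z)$. The admissible $e$ fill a cone of fixed aperture, so the gradient bound follows. Choose the ball next to a maximum point of $|g|$. Its $\nu_0$-measure is at least $c\tau^{-2d}$, which gives (7). □

The theorem applies to $v_h$ whenever $\|h\|\le C$. By Cauchy's estimate it also applies to the first derivatives of $v_h$.

The measure $\nu_0$ satisfies a log-Sobolev inequality, and $i(\alpha)$ is the Fisher information of $\mu_\alpha$ relative to $\nu^r_\alpha$. The Holley–Stroock perturbation bound therefore gives
$$\mathrm{KL}(\mu_\alpha\|\nu^r_\alpha)\le Ce^{2|\alpha|\|v\|_\infty}\,i(\alpha).\tag8$$

**Theorem 11.** If $\|v\|_\infty\le\tau^{1/4}$, then
$$\Delta\le C\exp\big(2\tau^{2/3}\|v\|_\infty\big)I_2+C\int_{|\alpha|>\tau^{2/3}}\alpha^2d\pi .$$

*Proof.* For $|\alpha|\le\tau^{2/3}$ use (8). For larger $|\alpha|$ let $q=d\mu_\alpha/d\nu_0$. Jensen's inequality and the Sobolev inequality for $\sqrt q$ give
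$$\mathrm{KL}(\mu_\alpha\|\nu_0)\le d\log\int q^{1+1/d}d\nu_0\le C\log\big(2+i(\alpha)+\alpha^2\|\nabla v\|_\infty^2\big).$$
By Theorem 10, $\|\nabla v\|_\infty\le\tau^3\le|\alpha|^5$. Hence
$$\mathrm{KL}(\mu_\alpha\|\nu^r_\alpha)\le\mathrm{KL}(\mu_\alpha\|\nu_0)+2|\alpha|\|v\|_\infty\le C\big(i(\alpha)+\alpha^2\big).$$
Integrate against $\pi$. □

## Chapter 4. Global convergence: the effect of small amplitudes

The energy bounds the potential $v$ only by $C\sigma$. At times of small dissipation we improve this to $C\log\log\sigma$. That is enough for convergence with an arbitrary target.

### 4.1 The potential has no tall peak

**Theorem 12.** There is $c_0>0$ such that, if $\tau$ is large and $D\le c_0$, then $p_1\ge\frac14$ on $[-1,1]$ and $\|v\|_\infty\le C\log\tau$.

*Proof.* *Step 1: small amplitudes are present.* By Theorem 8(b), $\int(\partial_\alpha\sqrt{p_1})^2d\gamma\le D$. The Gaussian Poincaré inequality and the one-dimensional Sobolev embedding give $|\sqrt{p_1}-1|\le C\sqrt D$ on $[-1,1]$. This fixes $c_0$.

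*Step 2: their equilibrium sits on the peak.* Put $W=\|v\|_\infty$ and $\ell=(8d+4)\log\tau$, and suppose $W\ge2\ell$. Assume that $v\ge W/2$ on the ball of Theorem 10; the other sign is symmetric. Let $A=[\ell/W,2\ell/W]\subset[0,1]$. For $\alpha\in A$,
$$\nu^r_\alpha(v\le W/4)\le C\tau^{2d}e^{-\alpha W/4}\le\tfrac14 .$$

*Step 3: they are close to equilibrium.* For $\alpha\in A$, (8) gives $\mathrm{KL}(\mu_\alpha\|\nu^r_\alpha)\le\tau^Ci(\alpha)$. By Pinsker's inequality and $\sqrt x\le\frac14+x$,
$$\mu_\alpha(v>W/4)\ge\tfrac12-\tau^Ci(\alpha).$$

*Step 4: the dissipation is too large.* Step 1 gives $\pi(A)\ge c\ell/W$. Also $I_2\le c_0\sigma^{-2}$ and $W\le C\sigma$. Therefore
$$2D\ge\int v^2d\mu\ge\frac{W^2}{16}\Big(\frac{c\ell}W-\frac{\tau^C}{\sigma^2}\Big)\ge c\ell W .$$
For large $\tau$ this contradicts $D\le c_0$. □

### 4.2 Convergence for every target

**Theorem 13.** *(Global convergence.)* Assume (A1)–(A3). Then $E'\le-cE+C\varepsilon$. In particular
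$$\|F_t-f\|\to0,\qquad\mathrm{KL}(\nu_t\|\nu_0)\to0.$$

*Proof.* It suffices to prove $E\le C(D+\varepsilon)$, because $E'=-D$ and $\varepsilon\to0$. Since $E\le C$, we may assume $D\le c_0$.

*Step 1: the defect $\Delta$.* The Donsker–Varadhan inequality and Theorem 8(b) give
$$\int_{|\alpha|>\tau^{2/3}}\alpha^2d\pi\le4H+Ce^{-\tau^{4/3}/8}\le8D+\sigma^{-2}.$$
By Theorem 12, the exponential in Theorem 11 is at most $\sigma$. Hence $\Delta\le C(D+\sigma^{-2})$.

*Step 2: the term $\int\Lambda_r\,d\pi$.* We have
$$\Lambda_r(\alpha)+\Lambda_r(-\alpha)=\log\iint\cosh\big(\alpha(v(z)-v(z'))\big)\,d\nu_0\,d\nu_0\ge\log(1+\alpha^2\|v\|_2^2).$$
Since $\Lambda_r\ge0$ and $p_1\ge\frac14$ on $[-1,1]$, it follows that $\int\Lambda_r\,d\pi\ge c\log(1+\|v\|_2^2)$.

On the other hand $\Psi(r)=\Delta-G\le C$, so $\int\Lambda_r\,d\pi\le C$. Thus $\|v\|_2\le C$, and therefore $\int\Lambda_r\,d\pi\ge c\|v\|_2^2$.

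*Step 3: conclusion.* Theorem 9(c) gives $G\le C(D+\varepsilon)$. Theorem 8(b) gives $H\le2D$. □

## Chapter 5. Exact learning curve: time as inverse ridge

Under (P), the hidden weights relax much faster than the amplitudes spread. We use this to compare the flow with ridge regression at every large time.

**Definition 14.** Under (P), the letter $\eta$ denotes any function of time that is $O(\tau^{-k})$ for every $k$. If $\varepsilon(\lambda)=O(\lambda^\theta)$ for some $\theta>0$, we also require $\eta=O(t^{-c})$ for some $c>0$.

This class is stable under sums, square roots, multiplication by $\tau^C$ and convolution with $e^{-c\tau}$. By Theorem 13, $\varepsilon\le\eta$ and $E\le\eta$.

### 5.1 A priori bounds

**Theorem 15.** Assume (A1)–(A3) and (P).

(a) $\int e^{c\alpha^2}d\pi\le C$ and $\big|\int\alpha^2d\pi-1\big|+\big|\int\alpha^3d\pi\big|\le\eta$.

(b) $\|v\|_\infty\le\tau^C\sqrt{I_2}+\eta$.

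*Proof.* (a) By Pinsker's inequality, the ball of Theorem 10 has $\nu_t$-measure at least $c\tau^{-2d}-\sqrt E\ge\tau^{-C}$. Hence (5) gives $\|v\|_\infty\le\tau^C\sqrt D+\sigma^{-10}$.

Fix a large $\tau_1$ and solve the equation for $\alpha$:
$$\alpha_\tau=e^{-(\tau-\tau_1)}\alpha_{\tau_1}+\int_{\tau_1}^\tau e^{-(\tau-s)}v_s(z_s)\,ds+\sqrt2\int_{\tau_1}^\tau e^{-(\tau-s)}dB_s .$$
The variable $\alpha_{\tau_1}$ is sub-Gaussian, by (A3) and the boundedness of the drift of $a$. The middle term is bounded by a deterministic $\eta$, because $\int_s^{s+1}D\le E(s)$. The last term is a centred Gaussian of variance $1-O(\sigma^{-2})$. This proves (a).

(b) Since $v$ has mean zero, it suffices to bound $\|\nabla v\|_\infty$. We may assume that it exceeds $\sigma^{-10}$. By Theorem 10 there are a unit vector $e$ and a ball in $Z$ of radius $c\tau^{-2}$ on which $e\cdot\nabla v\ge\frac12\|\nabla v\|_\infty$.

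Let $0\le\chi\le1$ be supported in this ball, equal to $1$ on the concentric ball of half the radius, with $|\nabla\chi|\le C\tau^2$. By the definition of $J_2$,
$$\int|\alpha|\chi\,e\cdot\nabla v\,d\mu=\int\operatorname{sgn}(\alpha)\chi\,e\cdot\nabla_z(p-1)\,d\gamma\,d\nu_0-\int\operatorname{sgn}(\alpha)\chi\,e\cdot J_2\,d\mu .$$
By integration by parts and Pinsker's inequality, the right side is at most $C\tau^2\sqrt E+\sqrt{I_2}$. The left side is at least $\frac12\|\nabla v\|_\infty(c\tau^{-2d}-C\sqrt E)$. □

### 5.2 The tracking theorem

**Theorem 16.** *(Exact learning curve.)* Assume (A1)–(A3) and (P). With $\lambda=1/(2t)$, for all large $t$,
$$\|F_t-f_\lambda\|\le\eta\,\|f-f_\lambda\|,\qquad\big\|\Pi\rho_t-(\bar a_t+R_\lambda f)\nu_0\big\|_{\mathcal M}\le\eta\sqrt{Q_\lambda},$$
and $G\le C\varepsilon$. In particular,
$$L(\rho_t)=\frac{1+o(1)}2\,\big\|(1+2tK)^{-1}f\big\|^2 .$$

*Proof.* *Step 1: a frozen reference.* Fix a large time $T$. Let $A_t=\int a^2d\rho_t$ and $\lambda_*=\beta/A_T$, and take $u,h,\zeta$ as in Theorem 9. Write $\mathcal G=\mathcal G(h)$ and $W=\|v_h\|_\infty$.

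We work on the window of $\tau$-length $\sigma_T^{-5/4}$ ending at $T$. On it, $\sigma$ and $\varepsilon$ are constant up to a factor $2$. Since $dA_t/dt=2\beta-2\langle r_t,F_t\rangle$ is bounded,
$$\frac u\sigma=\frac{A_T}{\sigma^2}\,v_h,\qquad\Big|\frac{A_T}{\sigma^2}-\int\alpha^2d\pi\Big|\le C\sigma^{-5/4}.\tag9$$
Theorem 15(a) gives $|\lambda_*/\lambda-1|\le\eta$. So (1) gives $\|v_h\|_2^2\le C\varepsilon$, and (7) gives $W\le\tau^C\sqrt\varepsilon\le\eta$. By Theorem 8(a), $\mathcal G\le C$.

Taylor's formula in $\alpha$ reads
$$e^{\alpha v_h-\Lambda_h}=1+\alpha v_h+\tfrac12\alpha^2(v_h^2-\|v_h\|_2^2)+O\big(|\alpha|^3e^{|\alpha|}W^3\big).$$
With (9) and Theorem 15(a), this gives $\|\zeta\|_\infty\le C(\sigma^{-5/4}W+\eta W^2+W^3)$. Let $\delta$ be the supremum of $\|\zeta\|_\infty+\sigma^{-10}$ over the window. Since $\sigma^{-1}\le C\sqrt\varepsilon$, we obtain $\delta\le\eta\varepsilon$.

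*Step 2: coercivity.* We claim that
$$\mathcal G+\|v-v_h\|_\infty^2\le\tau^C(I_2+\delta^2).\tag{10}$$
Suppose first that $\|v\|_\infty\ge1/\tau$. Then Theorem 15(b) gives $\tau^{-2}\le\|v\|_\infty^2\le\tau^CI_2$. The claim follows from $\mathcal G\le C$ and $W\le1/\tau$.

Suppose next that $\|v\|_\infty<1/\tau$. Then Theorems 11 and 15(a) give $\Delta\le CI_2+\sigma^{-20}$. The claim follows from Theorem 9(b) and (7).

*Step 3: the forcing.* Since $v-v_h$ has $\nu_0$-mean zero,
$$\bar v-\partial_\alpha\Lambda_h=\int(v-v_h)\,d(\mu_\alpha-\nu_0)+\int v_h\,d(\mu_\alpha-\nu^h_\alpha).$$
Differentiation in $\alpha$ shows that $\|\nu^h_\alpha-\nu_0\|_{\mathcal M}\le|\alpha|W$. Pinsker's inequality and (10) now give
$$\|\bar v-\partial_\alpha\Lambda_h\|_{L^2(\pi)}\le C\|v-v_h\|_\infty(\sqrt{\mathcal G}+W)+CW\sqrt{\mathcal G}\le\tau^C\sqrt{I_2+\delta^2}\,(\sqrt{\mathcal G}+W).$$

*Step 4: relaxation.* Insert this in Theorem 8(c). Young's inequality and (10) give
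$$\mathcal G'\le-\sigma^2\tau^{-C}\mathcal G+\sigma^2\delta^2+\tau^C\sigma^{-2}(1+D)(\mathcal G+W^2).$$
The integral of $1+D$ over the window is at most $\eta$. By Grönwall's inequality, at time $T$,
$$\mathcal G\le C\exp(-\sigma^{3/4}\tau^{-C})+\tau^C\delta^2+\eta\,\sigma^{-2}W^2\le\eta\,\varepsilon^2 .$$

*Step 5: conclusion.* By the definition of $\mathcal G$ and (1),
$$\|F_T-f_{\lambda_*}\|\le\eta\varepsilon\le\eta\|f-f_\lambda\|.$$
By Theorem 9(a),
$$\|\Pi\rho_T-(\bar a_T+u)\nu_0\|_{\mathcal M}\le\eta\sigma\varepsilon\le\eta\sqrt{Q_\lambda}.$$
Inequality (2) replaces $\lambda_*$ by $\lambda$ in both bounds. Finally,
$$G=\mathcal G-\Psi(h)\le\mathcal G-\langle h,f\rangle/\beta\le C\varepsilon.\qquad\square$$

### 5.3 Targets covered by the theorem

**Theorem 17.** Assume (A1) and (A2). Condition (P) holds in each of the following cases.

(a) $f$ satisfies (R). Then $\varepsilon(\lambda)=O(\lambda)$.

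(b) $f=\int\varphi_z\,\Gamma(dz)$ for a finite signed measure $\Gamma$ on $Z$, for example a finite network with hidden weights in $Z$. Then $\varepsilon(\lambda)=O(\lambda|\log\lambda|^C)$.

(c) The feature is tanh, $|x|\le R_X$, and $f\in C^\infty(\mathbb R^m)$.

*Proof.* Part (a) is in Theorem 3. For the other parts put $g=f-f_\lambda$. Then $\varepsilon=\langle f,g\rangle$ and $\|S^*g\|_2^2\le\lambda\varepsilon$. Applying (7) to $\sigma S^*g$ gives
$$\|S^*g\|_\infty\le|\log\lambda|^C\sqrt{\lambda\varepsilon}.$$

(b) Combine this with $\varepsilon\le\|\Gamma\|_{\mathcal M}\|S^*g\|_\infty$.

(c) The function $S^*g$ is $O(\lambda^{1/3})$ on $Z$ and bounded on a complex neighbourhood. By the two-constants theorem, applied in each variable, it is $O(\lambda^c)$ on a fixed polydisc around $0$. Its derivatives of order at most $n+1$ at $0$ are therefore bounded by $(Cn)^{n+1}\lambda^c$.

Let $\kappa$ be a multi-index with $|\kappa|\le n$. Apply $\partial_w^\kappa$ at $0$ if $|\kappa|$ is odd, and $\partial_b\partial_w^\kappa$ if it is even. The odd derivatives of $\tanh$ at $0$ are nonzero integers, so $|\langle x^\kappa,g\rangle|\le(Cn)^{n+1}\lambda^c$.

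By Jackson's theorem, $f$ is within $C_kn^{-k}$ of a polynomial of degree $n$ on a cube containing the inputs. That polynomial is bounded on the cube, so the absolute values of its coefficients sum to at most $C^n$. Hence $\varepsilon\le C_kn^{-k}+(Cn)^{n+1}\lambda^c$. Take $n=\lfloor|\log\lambda|^{1/2}\rfloor$. □

Theorem 16 now has three consequences.

- Every target in (b) is learned with risk $O(t^{-1}\log^Ct)$.
- If $f=Kg$ with $g\perp\ker K$, then $t^2L(\rho_t)\to\|g\|^2/8$.
- Under (P), $\liminf t^2L(\rho_t)\ge\|f\|^2/8$, so the rate $t^{-2}$ is never beaten.

## Chapter 6. Convergence to the canonical ridgelet transform

Constant coefficients lie in $\ker S$ by (A2). We show that this is the only part of the null space that survives, first on the ball and then under Gaussian confinement.

### 6.1 Hidden weights in a ball

**Theorem 18.** If $G\le C\sigma^{-2}$ and $E\le C\sigma^{-c}$, then $\bar a_t$ has a limit $\bar a_\infty$, and $|\bar a_t-\bar a_\infty|\le Ct^{-c}$ for some $c>0$.

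*Proof.* Let $q=d\nu_t/d\nu_0$. Then $\bar a'=\sigma\int v\,(q-1)\,d\nu_0$. The hypothesis gives $\|v\|_\infty\le C$ and
$$\|\sqrt q-1\|_2^2\le\mathrm{KL}(\nu_t\|\nu_0)\le G\le C\sigma^{-2}.$$
Write $q-1=2\sqrt q(\sqrt q-1)-(\sqrt q-1)^2$ and use (5). This gives $|\bar a'|\le C(\sqrt D+\sigma^{-1})$. Sum over unit intervals in $\tau$, using $\int_\tau^{\tau+1}D\le E(\tau)$. □

**Theorem 19.** *(Ridgelet limit.)* Assume (A1)–(A3) and (R). For every $\beta>0$ there is $c>0$ such that
$$\big\|\Pi\rho_t-(\bar a_\infty+u^\dagger)\nu_0\big\|_{\mathcal M}\le\|R_{1/(2t)}f-u^\dagger\|_2+Ct^{-c}\longrightarrow0 .$$
For tanh, $\bar a_\infty=0$ if $\rho_0$ is invariant under $(a,z)\mapsto(-a,-z)$, which leaves every neuron's output unchanged.

*Proof.* Under (R), $Q_\lambda$ is bounded and $\varepsilon\le C\sigma^{-2}$. Apply Theorems 3, 16 and 18. By uniqueness the flow preserves the symmetry, and then $\bar a_t=0$ for all $t$. □

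### 6.2 Gaussian confinement

**Theorem 20.** Let $Z=\mathbb R^{m+1}$, and let the feature be tanh with $|x|\le R_X$. Fix a centred isotropic Gaussian $\nu_0$ and put $V=-\beta\log\nu_0$. Assume (A3) and (R). There is $\beta_0$, depending on these data, such that for every $\beta\ge\beta_0$,
$$\big\|\Pi\rho_t-(\bar a_\infty+u^\dagger)\nu_0\big\|_{\mathcal M}\to0 .$$

*Proof.* Theorems 6, 8, 9 and 18 use neither compactness nor analyticity. The constants in Theorems 8 and 9 depend only on a bound for $H$.

In Steps 1 and 2, all constants are independent of $\beta\ge1$, and the estimates start at $\tau=0$. In the time $\beta t$, the parameter $\beta$ only divides the interaction. So the proof of Theorem 21 bounds $E$ and the sub-Gaussian norm of $\alpha$ at $\tau=0$, uniformly in $\beta$.

*Step 1: a stopping time.* Let $\tau_*$ be the first $\tau\ge0$ with $\sigma\|r\|\ge\beta$. Before $\tau_*$ we have $\|v\|_\infty\le1$ and $\|\nabla v\|_\infty\le C$, and $\alpha$ is uniformly sub-Gaussian.

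For $|\alpha|\le\tau^{2/3}$ use (8). For larger $|\alpha|$, Gross's inequality for $\nu_0$ gives $\mathrm{KL}(\mu_\alpha\|\nu_\alpha^r)\le C(i(\alpha)+1+\alpha^2)$. Since $\varepsilon/\beta\le\|u^\dagger\|_2^2\sigma^{-2}$, these bounds and Theorem 9(c) yield
$$\Delta\le C\sigma^{1/2}I_2+C\sigma^{-3},\qquad G\le C\sigma^{1/2}I_2+C\sigma^{-2}.\tag{11}$$

*Step 2: the stopping time is infinite.* Pinsker's inequality gives $\|\bar v\|_{L^2(\pi)}\le\sqrt{2G}$. So Theorem 8(b) gives $H\le\frac35I_1+CG$. By (11) and $D\ge\frac34I_1+\sigma^2I_2$, we get $E\le\frac45D+C\sigma^{-2}$ once $\sigma\ge C$. Hence, before $\tau_*$,
$$E\le C\sigma^{-1},\qquad\int_0^{\tau_*}\sigma^{1/2}D\,d\tau\le C.$$
Theorem 8(c) with $h=0$, (11) and Young's inequality give
$$(\sigma^2G)'\le-(c\sigma^{3/2}-2)\,\sigma^2G+C\sigma^{3/2}+C\sigma^{1/2}D .$$
Thus $\sigma^2G\le C$ up to $\tau_*$. It follows that $\sigma\|r\|/\beta\le\sigma\sqrt{2G/\beta}\le C\beta^{-1/2}$. For large $\beta$ this forces $\tau_*=\infty$.

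*Step 3: the limit.* Fix such a $\beta$. Use the reference $h$ and the window from the proof of Theorem 16. Formula (9) still holds, and (6) shows that $\lambda_*$ is comparable to $\sigma^{-2}$. Theorem 3 gives
$$\|v_h\|_2\le C/\sigma,\qquad\|v_h\|_\infty\le\sigma\|h\|/\beta\to0.$$
Moreover
$$|e^{\alpha v_h-\Lambda_h}-1-\alpha v_h|\le C\alpha^2e^{2|\alpha|}(v_h^2+\|v_h\|_2^2).$$
With (9), this gives $\|\zeta\|_2=o(\sigma^{-1})$. Theorem 9(b) and (11) then give $\mathcal G(h)\le C\sigma^{1/2}I_2+o(\sigma^{-2})$.

Both $\bar v$ and $\partial_\alpha\Lambda_h$ have norm at most $C/\sigma$ in $L^2(\pi)$. By Theorem 8(c),
$$\mathcal G(h)'\le-c\sigma^{3/2}\big(\mathcal G(h)-o(\sigma^{-2})\big)+C\sigma^{-1}(1+\sqrt D).$$
Since $E\le C\sigma^{-1}$, the last term has integral $O(\sigma^{-17/8})$ over the window. So $\mathcal G(h)=o(\sigma^{-2})$ at its end. Theorems 9(a), 3 and 18 finish the proof. □

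## Chapter 7. Standard material on the flow

This chapter supplies the existence and regularity facts used above.

**Theorem 21.** Under (A1)–(A3), or in the setting of Theorem 20, equation (3) has a unique global solution. For each $t$, the width-$M$ network with independent initial neurons of law $\rho_0$ converges to $F_t$ in probability, in $L^2(P_X)$. For $t>0$, $E$ and $H$ are locally absolutely continuous, and their derivatives are as computed above.

*Proof.* *Step 1: existence.* Fix $T$ and a continuous residual path with $\|r_t\|\le C_0$. Equation (3) driven by this path has a unique pathwise solution, since $Z$ is convex [Ta]. Its amplitude is bounded by
$$A=|a_0|+C_0T+\sqrt{2\beta}\sup_{t\le T}|B_t|,$$
which has all exponential moments.

Reflection in a convex set does not increase distances. For two residual paths $r,\tilde r$ with the same noise, Grönwall's inequality therefore gives
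$$\|a_t\varphi_{z_t}-\tilde a_t\varphi_{\tilde z_t}\|\le e^{C(1+A)}\int_0^t\|r_s-\tilde r_s\|\,ds .$$
Take expectations and apply Picard iteration. The a priori bound $\|r_t\|\le C+\int_0^t\|r_s\|\,ds$ excludes blow-up. Averaging the same two estimates over $M$ neurons and using the law of large numbers proves the width limit.

*Step 2: finite entropy.* By Girsanov's theorem, the entropy of $\rho_t$ relative to the law of the process with zero residual is at most
$$\frac1{4\beta}\,\mathbb E\int_0^t\big(s_{t'}^2+a_{t'}^2|\nabla s_{t'}|^2\big)(z_{t'})\,dt'<\infty.$$
That law has a bounded density, and $\rho_t$ has finite second moments. So $E$ is locally bounded on $(0,\infty)$.

*Step 3: the chain rule.* In the whole space, a Fokker–Planck solution with constant diffusion, finite initial entropy, bounded second moments and square-integrable drift has time-integrable Fisher information [BKRS, Theorem 7.4.1].

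On the ball, $p$ is a positive classical solution with no flux through the boundary. Test its equation with $\chi(\alpha/n)\log p$, where $\chi$ is a cutoff. The terms containing derivatives of $\chi$ are at most $C(1+E)$, locally in time, because $v$ is bounded. Young's inequality and $n\to\infty$ give the same integrability.

Finally, consider a continuity equation with square-integrable velocity and time-integrable Fisher information. Along it, the entropy relative to a log-concave measure is absolutely continuous and obeys the chain rule [AGS, §10.1.2 and Theorem 10.4.9]. Apply this to $\mu$ and to $\pi$. □
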